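# Learning Product Languages and LL(k) Languages in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Introduction. 2. Preliminaries. 3. Characterizations of Product Languages. 4. Inductive Inference of Product Languages. 5. Concluding Remarks.

## Abstract

The inference of deterministic pushdown machines with an unobservable stack is studied. A *product machine* is a real-time deterministic pushdown machine in which the language that remains to be read is the unambiguous product of a language for the state and a language for each stack symbol. With an end marker, these machines accept all simple languages, all LL(k) languages, and some languages that are not LL(k) for any k.

We give a deterministic algorithm that learns every product machine from membership and equivalence queries, in time polynomial in its size and in the length $\ell$ of the longest counterexample. Neither the number of states nor the alphabet is fixed, and every conjecture is a deterministic pushdown automaton. In particular, an ε-free LL(k) grammar of size $n$ is learned in time $(n^k\ell)^{O(1)}$, without knowledge of $k$.

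## 1. Introduction

Grammatical inference asks for a finite description of a language, given a teacher who knows its words but need not know a grammar. For regular languages, membership and equivalence queries suffice in polynomial time [An87]. For context-free grammars they do not, under cryptographic assumptions [AK95]. The deterministic grammars used in parsing lie between the two.

Much is possible when the stack is visible, through structural examples [Sa90] or known calls and returns [KMV06]. Less is known when it is hidden. Ishizaka [Is90] learned simple languages with arbitrary context-free grammars as conjectures. Tajima et al. [TTW00, TTWT04] obtained simple grammars, given a representative sample in advance. Deterministic one-counter automata are learnable from shortest counterexamples [MPS25]. These machines have either one state or essentially one stack symbol. Prefix queries have recently been studied for regular languages [FRG25].

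Our starting point is Yokomori's report [Yo88] on simple languages. Its *prefix-membership oracle* extends a given prefix to a shortest word of the language. The report closes with three suggestions: replace this oracle by ordinary membership, admit counterexamples, and reach larger classes such as LL(k) or strict deterministic grammars.

We carry out all three for a class of strict deterministic languages that properly contains the whole LL hierarchy (Theorem 4.2 and Corollary 4.3). One polynomial bounds the running time for every number of states and every alphabet. No sample or structural information is supplied, counterexamples are arbitrary, and each conjecture is a deterministic parser. We know of no published algorithm with these properties for LL(k) languages.

The length of a shortest completion serves as a visible stack height. The learner cannot tell which heights separate stack symbols, so it tries those at which it has seen few different derivatives. Whenever this fails, a small batch of new procedures is certain to contain a missing one. The prefix-membership oracle is then simulated by membership queries. The simulated answers may be wrong, but they are right for some weighting of the stack symbols, and that is enough.

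Three ingredients are borrowed. The observation table is Angluin's [An87]. Measuring a stack by its shortest word goes back to [KH66, RS70]. The shortest-suffix argument of Lemma 3.3 adapts Ishizaka's simulation of nonterminal membership [Is90]. We use neither the derivative oracle nor any theorem of [Yo88].

Section 2 fixes notation. Section 3 introduces product machines, embeds the LL(k) grammars, and proves two locality lemmas. Section 4 gives the algorithm, its analysis and example runs. Section 5 states what remains open.

## 2. Preliminaries

The *left derivative* of $L$ by $x$ is $x\backslash L=\{z\mid xz\in L\}$. Its words are the *completions* of $x$. A word $z$ *separates* $x$ and $x'$ if exactly one of $xz$, $x'z$ is in $L$. A product $L_1\cdots L_r$ is *unambiguous* if each of its words has only one factorization $w_1\cdots w_r$ with $w_i\in L_i$.

Grammars are reduced and derivations are leftmost. We write $L(\alpha)$ for the language generated by a string $\alpha$. A nonterminal is *nullable* if it generates ε.

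**Definition (LL(k) grammar).** Let $k\ge1$. A grammar is LL(k) if, whenever $S\Rightarrow^* xA\gamma$,

$$xA\gamma\Rightarrow x\alpha\gamma\Rightarrow^* xz,\qquad xA\gamma\Rightarrow x\alpha'\gamma\Rightarrow^* xz',$$

and $z,z'$ agree after truncation to $k$ letters, then $\alpha=\alpha'$.

Such a grammar is unambiguous and has no left recursion [RS70].

DPDA stands for deterministic pushdown automaton, with ε-moves allowed. The DPDAs that accept by empty stack define exactly the languages of strict deterministic grammars [HH73]. Equivalence of DPDAs is decidable [Se01], so the equivalence queries below can be answered effectively.

## 3. Characterizations of Product Languages

### 3.1 Product Machines and their Languages

A *real-time machine* has a set $Q$ of states, a stack alphabet $\Gamma$, and an initial configuration $(q_0,S)$ with $S\in\Gamma$. For each state $q$, symbol $B$ and letter $a$ it has at most one move $(q,B)\xrightarrow{a}(q',\alpha)$. This move takes $(q,B\beta)$ to $(q',\alpha\beta)$. The pair $(q,B)$ is the *head* of $(q,B\beta)$, and of any word leading there.

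The machine accepts by empty stack, so its language $L$ is prefix-free. Its *size* is the length of its description.

**Definition (Product machine).** A real-time machine is a *product machine* if one can attach

- to each state $q$ a language $L(q)$ containing ε, and
- to each stack symbol $B$ a nonempty language $L(B)$ not containing ε,

so that whenever $x$ leads to $(q,B_1\cdots B_r)$,

$$x\backslash L=L(q)\,L(B_1)\cdots L(B_r),\quad\text{and this product is unambiguous.}\tag{1}$$

We then call $L$ a *product language*, and write $L(B_1\cdots B_r)$ for $L(B_1)\cdots L(B_r)$.

A simple grammar is a product machine with one state $q$ and $L(q)=\{\varepsilon\}$. In general, the state records an optional continuation left over from the phrase just read.

**[Convention]** Every move pushes at most two symbols.

This costs only a polynomial increase in size. Take a symbol $[\alpha]$, with language $L(\alpha)$, for $S$ and for each nonempty suffix $\alpha$ of a pushed string. A move $(q,B)\xrightarrow{a}(q',\alpha)$ becomes the moves $(q,[B\eta])\xrightarrow{a}(q',[\alpha][\eta])$, with empty brackets omitted. Grouping factors preserves (1).

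Now let $G$ be an LL(k) grammar and $\#$ a new letter. Add a start rule $S_0\to S\#$, and erase all nonterminals that generate only ε. The grammar remains LL(k).

Let $m(G)$ be the number of strings of nullable nonterminals, including the empty string, that occur as factors of its left-sentential forms. This number is finite, because a repeated nonterminal in such a string would cause ambiguity. For an ε-free grammar, $m(G)=1$.

**Lemma 3.1.** *If $G$ is an LL(k) grammar of size $n$, then $L(G)\#$ is accepted by a product machine of size $(n\,m(G))^{O(k)}$.*

*Proof.* Put $L=L(G)\#$. Call a symbol *solid* if it is a terminal or is not nullable. As in [RS70], a *block* is a solid symbol followed by a possibly empty string of nullable ones.

For each prefix $x$ of a word of $L$ we construct a factorization $x=x_0u$ and a left-sentential form $x_0\gamma\beta$ such that:

- (a) $|u|\le k$, $\gamma$ has at most $k$ solid symbols, and $\beta$ is a sequence of blocks;
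- (b) no proper prefix of $u$ is in $L(\gamma)$;
- (c) $x\backslash L=(u\backslash L(\gamma))\,L(\beta)$.

For $x=\varepsilon$ take $\gamma=S_0$ and $\beta=\varepsilon$. Suppose that $xa$ is also a prefix of a word of $L$. We proceed in three steps.

*Absorb.* If $u\notin L(\gamma)$, put $\gamma^+=\gamma$. Otherwise $\beta\ne\varepsilon$, since $x\notin L$, and we let $\gamma^+$ be $\gamma$ followed by the first block of $\beta$. Let $\beta^-$ be what remains of $\beta$. In both cases no prefix of $u$, including $u$ itself, is in $L(\gamma^+)$. By (b) and (c), $x\backslash L=(u\backslash L(\gamma^+))L(\beta^-)$. The first factor does not contain ε, so

$$xa\backslash L=(ua\backslash L(\gamma^+))\,L(\beta^-).$$

*Advance.* If $|u|<k$, put $u'=ua$ and $\gamma'=\gamma^+$. Otherwise write $ua=cu'$ with $c$ a letter. By the LL(k) condition, the derivations from $\gamma^+$ of all words beginning with $ua$ coincide until their first letter appears, say in the string $c\gamma'$. Then $x_0c\gamma'\beta^-$ is left-sentential, and $|\gamma'|\le|\gamma^+|+O(n)$ because there is no left recursion. In both cases $ua\backslash L(\gamma^+)=u'\backslash L(\gamma')$, and no proper prefix of $u'$ is in $L(\gamma')$.

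*Release.* Write $\gamma'=\gamma''\eta$, cutting just before the $(k+1)$-th solid symbol. If there is none, take $\eta=\varepsilon$. When $\eta\neq\varepsilon$, all words of $L(\gamma'')$ have length at least $k\ge|u'|$. Hence $u'\backslash L(\gamma')=(u'\backslash L(\gamma''))L(\eta)$, and $u',\gamma'',\eta\beta^-$ satisfy (a)–(c).

Give the pair $[u,\gamma]$ the language $u\backslash L(\gamma)$. The states of the machine are the pairs whose language contains ε, together with a state $q_0$ whose language is $\{\varepsilon\}$. The stack symbols are the other pairs and the blocks. The configuration after $x$ is $([u,\gamma],\beta)$ or $(q_0,[u,\gamma]\beta)$, as appropriate.

The three steps depend only on the head and on $a$, so they define the moves. There is no move when $ua\backslash L(\gamma^+)$ is empty. Equation (1) follows from (c) and the unambiguity of $G$. It also shows that the stack is empty exactly when $x\in L$. By (a), there are $(n\,m(G))^{O(k)}$ pairs and blocks. □

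**Example 3.1.** Put $O=\varepsilon+a^*b$, $C=a^*cO$ and $B=C+d$, and let

$$S=\bigcup_{i\ge0}0^i1B^i,\qquad L_1=S\#.$$

Take two states, with languages $\{\varepsilon\}$ and $O$. Take the stack symbols $L_1$, $S$, $B$, $C$, $F=a^*bB+C$, $E=\{\#\}$ and $E'=a^*b\#$. The moves are read off from the derivatives. For instance,

$$0\backslash S=SB,\quad c\backslash B=O,\quad a\backslash(OB)=a\backslash F=F,\quad b\backslash F=B,\quad a\backslash(OE)=E'.$$

The products are unambiguous because each word of $B$ has exactly one letter from $\{c,d\}$, and each $b$ belongs with the preceding $c$. So $L_1$ is a product language.

However, $S$ is not LL(k) for any $k$. Otherwise apply (c) to $x=0^i1$ with $i$ large. There are only finitely many pairs and blocks, so $\beta$ is long. We can therefore write $B^i\#=J\,L(\beta_2)$, where $\beta_2$ is a suffix of $\beta$ and the shortest words of $J$ have some length $r$ with $1\le r<i$.

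The word $d^i\#$ is a shortest word of the product, so $d^r\in J$ and $d^{i-r}\#\in L(\beta_2)$. Hence $J\subseteq B^r$ and $L(\beta_2)\subseteq B^{i-r}\#$. Unambiguity makes both inclusions equalities.

It follows that the derivation of $xd^{r-1}c\cdot a^kcd^{i-r-1}\#$ passes through $xd^{r-1}c\,\beta_2$. By the LL(k) condition, so does the derivation of $xd^{r-1}c\cdot a^kbd^{i-r}\#\in L_1$. But $a^kbd^{i-r}\#\notin L(\beta_2)$, a contradiction. □

### 3.2 Heights and Descents

From now on a product machine for $L$ is fixed.

**Definition (Height, descent).** A *weighting* is a map $\omega:\Gamma\to\{1,2,\dots\}\cup\{\infty\}$, extended additively to stacks.

If the run on $x$ exists and all its stacks have finite weight, the *height* $h_\omega(x)$ is the weight of the last stack. Otherwise $h_\omega(x)=\infty$. We write $h$ when $\omega$ is understood.

The set of *descents from $x$ to level $j$* is

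$$D(x,j)=\{p\mid h(xp)\le j,\text{ and }h(xp')>j\text{ for every proper prefix }p'\text{ of }p\}.$$

If $\omega(B)$ is the length of a shortest word of $L(B)$, then by (1) $h(x)$ is the length of a shortest completion of $x$. Other weightings will be needed in Section 4.3.

A word $p$ is *internal* to a head $(q,B)$ if the machine can read all of $p$ from the configuration $(q,B)$.

**Lemma 3.2.** *Let $x$ and $x'$ have finite height.*

1. *If $\beta$ is a suffix of the stack after $x$, and $p\in D(x,\omega(\beta))$, then the stack after $xp$ is $\beta$.*
2. *If $x$ and $x'$ have the same head $(q,B)$, and $1\le d\le\omega(B)$, then $D(x,h(x)-d)=D(x',h(x')-d)$. All words of this set are internal to $(q,B)$.*

*Proof.* All heights along a descent are finite, since infinite height is inherited by extensions.

(1) Until the stack first equals $\beta$, it has the form $\alpha\beta$ with $\alpha\ne\varepsilon$, and its weight exceeds $\omega(\beta)$. So the descent ends exactly when the stack first equals $\beta$.

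(2) If a proper prefix of a descent removed $B$, its height would be $h(x)-\omega(B)\le h(x)-d$, which is impossible. So descents from $x$ are internal, and likewise those from $x'$. For internal $p$, the difference $h(xp)-h(x)$, finite or not, depends only on $q$, $B$ and $p$. □

### 3.3 Transferring a Separating Word

A word that separates two prefixes must complete the entire stack below them. The next lemma adapts such a word to a different stack.

**Lemma 3.3.** *Let $x$ and $x'$ have the same head, and let $p_1,p_2$ be internal to it. Suppose that $z$ separates $xp_1$ and $xp_2$, and let $z'$ be any completion of $x'$. Then $x'p_1$ and $x'p_2$ are separated by a word $us$, where $u$ is a prefix of $z$ and $s$ is a suffix of $z'$.*

*Proof.* Let $x$ and $x'$ lead to $(q,B\beta)$ and $(q,B\beta')$. Let $p_i$ lead from $(q,B)$ to $(q_i,\alpha_i)$, and put $J_i=L(q_i)L(\alpha_i)$. By (1),

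$$xp_i\backslash L=J_iL(\beta),\qquad x'p_i\backslash L=J_iL(\beta'),$$

and these products are unambiguous.

Since $z$ separates $xp_1$ and $xp_2$, some prefix of $z$ lies in exactly one of $J_1,J_2$. Let $u$ be the shortest such prefix, say $u\in J_1-J_2$. By (1), some suffix of $z'$ lies in $L(\beta')$. Let $s$ be the shortest one. Then $us\in J_1L(\beta')$.

Suppose that $us=u_2s_2$ with $u_2\in J_2$ and $s_2\in L(\beta')$. By the choice of $s$, the word $s_2$ is not shorter than $s$. So $u_2$ is a prefix of $u$, and it is proper because $u\notin J_2$. By the choice of $u$, we get $u_2\in J_1$. Then $us$ has two factorizations in $J_1L(\beta')$, a contradiction. □

## 4. Inductive Inference of Product Languages

### 4.1 Problem Setting

The *membership oracle* tells whether a word is in $L$. The *equivalence oracle* receives a DPDA, and either confirms it or returns an arbitrary word on which it errs.

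Let $n$ be the size of the target machine, and $\ell$ the length of the longest counterexample received so far. An algorithm learns $L$ *in polynomial time* if it halts with a confirmed conjecture, and at every moment has used time polynomial in $n$ and $\ell$. It is not given $n$.

We first allow one more oracle, and remove it in Section 4.3.

**Definition (Height oracle).** A *height oracle* receives a word $x$ and a number $j$. It returns either "No" or a completion of $x$ of length at most $j$. We require that, after each answer to a query of any kind, there is a weighting $\omega$ such that:

- **(H1)** each height query $(x,j)$ made so far was answered "No" if and only if $h_\omega(x)>j$;
- **(H2)** $h_\omega(x)\le|z|$ whenever $xz$ has been shown to the learner to be in $L$, by a membership answer, a counterexample or a completion.

The prefix-membership oracle of [Yo88] provides a height oracle, with shortest lengths as weights.

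In any argument about a moment of a run, $h$ and $D$ refer to a weighting that is valid at that moment. By (H1), that weighting also explains all earlier answers.

### 4.2 Inference Algorithm

#### 4.2.1 Description of the Algorithm

**(Notation)** The learner keeps the following data.

- $W$ is the set of factors of all counterexamples, ordered by time of insertion.
- $Z$ is a set of test words. We write $u\approx u'$ if no word of $Z$ separates $u$ and $u'$.
- $\theta$ is a positive integer, the *threshold*.
- There is a finite set of *modules* $g=(x,e)$, where $0\le e<h(x)<\infty$. We call $x$ the *home*, $e$ the *floor*, and $h(x)-e$ the *drop* of $g$.
- Each module $g=(x,e)$ has a set $Y(g)\subseteq D(x,e)$ of *exits*. The words $xy$ with $y\in Y(g)$ are pairwise inequivalent under $\approx$. The module is *narrow* if $|Y(g)|\le\theta$, and *wide* otherwise.
- There is a set of *rejected* triples $(u,j,g)$. Such a triple records that $g$ must not be used for the descents from $u$ to level $j$.

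All these sets only grow. A module is meant to become a procedure that reads a descent and reports an equivalent exit.

**Definition (Table).** The *rows* are the words $xwp$ in which $x$ is a home, $w\in W$, and $p$ is a prefix of an exit or of a word of $W$. Let $H$ be $\ell$ plus the largest floor.

For every row $u$, the learner asks the membership queries $uz$ for $z\in Z$, and the height queries $(u,j)$ for $0\le j\le H$. It does so again whenever the data grow.

The learner therefore knows $\approx$ on the rows, and the *capped height* $\min(h(u),H+1)$ of each row. If $h(u)\le H$, it knows a completion of $u$ of length $h(u)$. By (H2),

$$h(u)\le h(us)+|s|\qquad\text{whenever $us$ is a row of height at most }H.\tag{2}$$

**Definition (Open letter, node).** Let $g=(x,e)$. A letter $a\in W$ is *open* for $g$ if $h(xa)\le e+\ell$. In that case $h(xa)\ge e$, by (2).

Let $a$ be open and $e<j\le h(xa)$. Consider the words $v=ap\in W$ with $p\in D(xa,j)$, and group them by the $\approx$-class of $xv$. The oldest word in each group is a *node* of $(g,a)$ on level $j$. The level is *crowded* if it has more than $\theta$ nodes.

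By (2), a node $v$ on level $j$ has $h(xv)=j$. The only node on level $h(xa)$ is $a$. A node remains a node as $W$ and $Z$ grow.

**Definition (Plan).** A *plan* for $(g,a)$ consists of

- levels $h(xa)=j_0>j_1>\dots>j_r=e$, with $r\ge0$, such that $j_0,\dots,j_{r-1}$ are not crowded;
- for each $1\le i\le r$ and each node $v$ on level $j_{i-1}$, a module $g'$, the *callee* of $v$.

The callee must have drop $j_{i-1}-j_i$, and $(xv,j_i,g')$ must not be rejected. If $i<r$, the callee must be narrow.

Finding a plan is a path search on at most $\ell+1$ levels. The learner uses a fixed deterministic search, which looks only at the data named in this definition.

**Definition (Repairs).** In R2–R5, $g=(x,e)$ is a narrow module and $a$ is open for $g$.

**R1 (Consistency).** Suppose that $x$ is a home, $v,w,p\in W$ and $xv\approx xw$, but $xvp$ and $xwp$ are inequivalent or have different capped heights. In the first case let $z\in Z$ separate them. In the second let $z$ be the known completion of the lower one, with length equal to its height. Add $pz$ to $Z$.

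In the second case, (H1) and (H2) show that $z$ does not complete the higher word. So in both cases $pz$ separates $xv$ and $xw$.

**R2 (New exit).** If some $p\in W\cap D(x,e)$ has $xp\not\approx xy$ for all $y\in Y(g)$, add $p$ to $Y(g)$.

**R3 (New modules).** Suppose that $(g,a)$ has no plan. For each of its levels $j$ that is not crowded, each node $v$ on that level, and each $j'$ with $e\le j'<j$, add the module $(xv,j')$ if it is absent. New modules have no exits. Then increase $\theta$ by one.

**R4 (Checking a call).** Suppose that the plan of $(g,a)$ gives a node $v$ the callee $g'=(x',e')$, and that the next level of the plan is $j$. Put $u=xv$ and $P=W\cup Y(g')$.

- If $P\cap D(u,j)\ne P\cap D(x',e')$, reject $(u,j,g')$.
- Otherwise, suppose that some $p_1,p_2$ in this common set are separated by $z\in Z$ after one of the words $u,x'$, but are equivalent after the other. Try each prefix of $z$ followed by each suffix of the known completion of that other word. If one of these words separates $p_1$ and $p_2$ there, add it to $Z$. If none does, reject $(u,j,g')$.

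**R5 (Wide last callee).** Suppose that the plan of $(g,a)$ gives a node $v$ a wide callee $g'$. Add to $Y(g)$ a word $vy$, with $y\in Y(g')$, such that $xvy\not\approx xy_0$ for all $y_0\in Y(g)$.

R5 is used only when R4 does not apply. The call then ends at level $e$, and the words $vy$ are more than $\theta$ pairwise inequivalent members of $D(x,e)$. Since $|Y(g)|\le\theta$, a suitable word exists.

**Definition (Conjecture).** When no repair applies, each narrow module $g=(x,e)$ becomes the following procedure.

```
read a letter a; fail if there is none or if a is not open for g;
let j_0 > ... > j_r be the levels of the plan of (g,a);
if r = 0 then return the exit y of g with xy ≈ xa;
v := a;
for i := 1 to r do
    call the callee of v, and let y be the exit it returns;
    find v' with xv' ≈ xvy, among the nodes on level j_i if i < r,
        and among the exits of g if i = r; fail if there is none;
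    v := v';
return v
```

All callees are narrow, because R5 does not apply. The conjecture calls the *start module* $(\varepsilon,0)$, and accepts if that call returns exactly at the end of the input.

The start module is always narrow. Its exits have height 0, so they lie in $L$, and they are equivalent because $L$ is prefix-free.

Store the tuples $(g,a,i,v)$ of unfinished calls on a stack, and a returned exit in the finite control. This makes the conjecture a DPDA that accepts by empty stack, of size polynomial in the data.

**The Algorithm**

```
conjecture the empty language, and let W be the factors of the counterexample;
Z := ∅;  θ := 1;  take (ε,0) as the only module;
repeat
    while some repair applies do
        carry out an applicable repair with the least number;
    submit the conjecture;
    if a counterexample is returned then add its factors to W
until the conjecture is confirmed
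```

#### 4.2.2 Correctness and Complexity of the Algorithm

Most modules correspond to no stack symbol. The first lemma shows that the failure of even such a module to find a plan brings progress.

**Lemma 4.1 (Size of the threshold).** *At every moment, $\theta\le T:=|Q|(1+|\Gamma|\ell)$. Moreover, R3 is applied only finitely often, even if the counterexamples have unbounded length.*

*Proof.* The *kind* of a module is the triple $(q,B,d)$ formed by the head of its home and its drop. Every drop is at most $\ell$. We show that each application of R3 with $\theta\ge|Q|$ adds a module of a new kind. The bound on $\theta$ follows.

Let R3 be applied to $g=(x,e)$ and $a$. Then $h(xa)>e$, since otherwise there is a plan with $r=0$. Let $B_1\cdots B_t$ be the stack after $xa$. Let $r$ be least with $\omega(B_{r+1}\cdots B_t)\le e$, and put

$$j_i=\omega(B_{i+1}\cdots B_t)\quad(0\le i<r),\qquad j_r=e.$$

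Fix $1\le i\le r$. By Lemma 3.2(1), for each node $v$ on level $j_{i-1}$ the word $xv$ leads to a configuration $(q,B_i\cdots B_t)$. Different nodes are inequivalent, so they give different states. Hence this level is not crowded.

For such a node put $d=j_{i-1}-j_i$. Then $d\le\omega(B_i)$, with equality if $i<r$. We claim that any module $g'=(x',e')$ of kind $(q,B_i,d)$ is a permissible callee of $v$.

- By Lemma 3.2(2), $D(xv,j_i)=D(x',e')$, and the words of this set are internal. So the first test of R4 has never rejected $(xv,j_i,g')$.
- By Lemma 3.3, applied in either direction, the search in the second test always succeeds. So that test has never rejected the triple either.
- If $i<r$, Lemma 3.2(1) shows that all exits of $g'$ lead to the same stack. Thus $|Y(g')|\le|Q|\le\theta$, and $g'$ is narrow.

If all these kinds were present, the levels $j_0,\dots,j_r$ would give a plan. So one of them is absent. It is the kind of a module $(xv,j_i)$ that R3 adds.

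For the last assertion, fix $B$ and consider the first time a kind $(q,B,d)$ is obtained in this way. The new home has a known finite height $j$, and $B$ is on its stack. Every weighting valid later must have $\omega(B)\le j$. So all kinds obtained later in this way for $B$ have $d\le j$, and there are finitely many of them. □

**Lemma 4.2.** *Suppose that no repair applies. Let $g=(x,e)$ be narrow and $p\in W$. On input $p$, the procedure $g$ returns if and only if $p$ has a prefix $p_0\in D(x,e)$. In that case it reads exactly $p_0$, and returns the exit $y$ with $xy\approx xp_0$.*

*Consequently, the conjecture is correct on every counterexample received so far.*

*Proof.* We use induction on $|p|$. The case $p=\varepsilon$ is clear, since $h(x)>e$. Let $a$ be the first letter of $p$.

If $a$ is not open, then $h(xa)>e+\ell$. By (2), no prefix of $p$ is in $D(x,e)$, and the procedure fails. If $a$ is open, there is a plan, because R3 does not apply. If $r=0$, the assertion holds because R2 does not apply.

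Let $r\ge1$. We maintain the following invariant before the $i$-th call: the procedure has read a word $w\in aD(xa,j_{i-1})$, and its current node $v$ satisfies $xv\approx xw$. For $i=1$ this holds with $v=w=a$.

Let $g'=(x',e')$ be the callee. For each prefix $s$ of the unread input,

$$s\in D(x',e')\iff s\in D(xv,j_i)\iff s\in D(xw,j_i).$$

The first equivalence holds because R4 does not apply, and the second because R1 does not apply. The unread input is in $W$ and is shorter than $p$, so the induction hypothesis applies to the call.

If no prefix $s$ lies in these sets, the call does not return. In that case $p$ never reaches level $j_i$, and so it has no prefix in $D(x,e)$.

Otherwise the call reads $s$ and returns an exit $y$ with $x'y\approx x's$. Again because R4 and R1 do not apply,

$$xvy\approx xvs\approx xws.$$

Also $ws\in W\cap aD(xa,j_i)$. So the required word $v'$ exists. For $i<r$ this follows from the definition of nodes, and for $i=r$ from the fact that R2 does not apply. This restores the invariant, and for $i=r$ it gives the assertion.

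The conjecture therefore accepts a counterexample $w$ exactly when $w\in D(\varepsilon,0)$. A row of height 0 is in $L$. Conversely, a counterexample in $L$ has height 0 by (H2), and none of its proper prefixes is in $L$. So $w$ is accepted exactly when $w\in L$. □

**[Time complexity]** Consider a run up to any moment. "Polynomial" means polynomial in $n$ and $\ell$.

① *Modules.* Each application of R3 adds at most $T\ell^2$ modules. It increases the largest floor and the greatest length of a home by at most $\ell$. So there are at most $1+T^2\ell^2$ modules, and floors and lengths of homes are at most $T\ell$.

② *Exits.* Exits are added only to narrow modules, so each module has at most $T+1$. Each addition increases the greatest length of an exit by at most $\ell$. Hence all height queries $(u,j)$ satisfy $|u|+j\le\Lambda(n,\ell)$, for a fixed polynomial $\Lambda$.

③ *Nodes and rejections.* Each module has at most $n$ open letters, and each open letter has at most $\ell$ levels above the floor. Call a node *used* if, at some moment when it was a node, its level was not crowded. Nodes are never lost, so each level has at most $T$ used nodes. Rejections concern used nodes only. Hence there are polynomially many rejections.

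④ *Counterexamples.* The conjecture is determined by the following data:

- $\theta$, the modules, the exits, the open letters and the rejections;
- the set of crowded levels, and the nodes on the other levels;
- the restriction of $\approx$ to the words $xv$, $xy$ and $xvy$, where $x$ is a home, $v$ is a used node or an open letter, and $y$ is an exit.

By ①–③, the first item changes polynomially often. So does the second, because a crowded level can cease to be crowded only when $\theta$ increases. The third concerns polynomially many words in all, and $\approx$ is only refined. None of these bounds depends on $|W|$ or $|Z|$.

By Lemma 4.2, successive conjectures differ. So there are polynomially many counterexamples. Therefore $W$ and the set of rows have polynomial size.

⑤ *Test words.* Each word added to $Z$ splits a class of rows, so $|Z|$ is polynomial. Each addition increases the greatest length of a test word by at most $\ell+H$.

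Every repair adds a test word, an exit or a rejection, or increases $\theta$. Finding and performing a repair takes time polynomial in the size of the table. So the total time is polynomial.

Finally, R3 is applied finitely often, by Lemma 4.1. A whole run thus has finitely many modules, exits, open letters, levels and used nodes. By ④ it has finitely many conjectures, so it halts. We have proved:

**Theorem 4.1.** *With membership, equivalence and height oracles, the algorithm learns every product language in polynomial time. The time bound, and the bound $\Lambda$ on height queries, hold for every initial part of a run that satisfies (H1) and (H2).*

### 4.3 Removing the Height Oracle

Let $K$ be a finite subset of $L$, and let $F(K)$ consist of ε and all factors of words of $K$. Define $\omega_K(B)$ as the least length of a word in $F(K)\cap L(B)$, or $\infty$ if there is none. Write $h_K$ for the resulting height. The learner cannot compute this weighting; it serves only in the analysis.

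**Lemma 4.3.**

1. *If $xz\in K$, then $h_K(x)\le|z|$.*
2. *There is a procedure* **complete**$(K,x)$ *that uses membership queries and runs in time polynomial in $|x|$ and the total length of $K$. It either fails or returns a completion of $x$. If $h_K(x)<\infty$, it returns a completion of length at most $h_K(x)$.*

*Proof.* (1) Apply equation (1) at each prefix of $x$. Every symbol on the stack at that point generates a factor of $xz$, so it has finite weight. At $x$ itself these factors are disjoint parts of $z$.

(2) Find a word of $F(K)\cap L$. It is a completion of ε. Then process $x$ letter by letter. Given a completion $z$ of the current prefix $x'$ and the next letter $a$, look for a completion of $x'a$ of the form

$$w_1w_2s,\qquad w_1,w_2\in F(K),\quad s\text{ a suffix of }z.$$

Fail if one of these searches fails. At the end, repeatedly replace a factor of the completion by a shorter word of $F(K)$, whenever the result is still a completion of $x$. Each letter lengthens the completion by at most twice the greatest length in $K$, so the time is polynomial.

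Suppose that $h_K(x)<\infty$. The first search succeeds because $\omega_K(S)<\infty$ and $L(S)\subseteq L$.

Let the move on $a$ take $(q,B\beta)$ to $(q',\alpha\beta)$. By equation (1), $z$ has a suffix $s\in L(\beta)$. The string $\alpha$ has at most two symbols, and each of them generates a word of $F(K)$. Since $\varepsilon\in L(q')$, the search succeeds.

Finally, factor the resulting completion of $x$ according to equation (1). If the part belonging to the state were nonempty, it could be deleted. If the part belonging to a symbol $B$ were longer than $\omega_K(B)$, it could be shortened. So the total length is at most $h_K(x)$. □

**Theorem 4.2.** *There is a deterministic algorithm that learns every product language from membership and equivalence queries alone. Its time is polynomial in the size of a smallest product machine for the language and in the length of the longest counterexample. All its conjectures are DPDAs.*

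*Proof.* Start with $K=\emptyset$, and run the algorithm of Section 4.2. Pass its membership and equivalence queries to the teacher.

For a height query $(x,j)$, call **complete**$(K,x)$. If this gives a completion of length at most $j$, that completion is the answer. Otherwise the answer is "No".

Before delivering an answer of any kind, make the following check. Let $K^+$ consist of $K$ and all words of $L$ shown to the simulated learner in this run, including the pending answer. For each height query $(x,j)$ answered "No" in this run, including a pending one, call **complete**$(K^+,x)$. If some call returns a word $z$ with $|z|\le j$, add the single word $xz$ to $K$ and restart the simulated learner. Otherwise deliver the answer.

*The delivered answers satisfy (H1) and (H2) for $\omega_{K^+}$.* Condition (H2) is Lemma 4.3(1). The same lemma gives $h_{K^+}(x)\le j$ for each query answered by a completion. For each query answered "No", the check and Lemma 4.3(2) give $h_{K^+}(x)>j$. So Theorem 4.1 applies to every run, up to its interruption.

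*There are few restarts.* Suppose that $(x,j)$ causes a restart. It had been answered "No", so $h_K(x)>j$ by Lemma 4.3(2). After $xz$ is added, $h_K(x)\le j$ by Lemma 4.3(1). So some weight $\omega_K(B)$ has strictly decreased, and no weight ever increases. There are therefore finitely many restarts, and the last run ends with a confirmed conjecture.

Every word added to $K$ has length at most $|x|+j\le\Lambda(n,\ell)$. This bound does not depend on $K$. All finite weights $\omega_K(B)$ are thus at most $\Lambda(n,\ell)$, and at any moment there have been at most $|\Gamma|\,\Lambda(n,\ell)$ restarts. So $K$ and $K^+$ have polynomial total length, and the whole simulation takes polynomial time. □

**Corollary 4.3.** *One algorithm learns every LL(k) language, for all $k$ and over every alphabet, from membership and equivalence queries. Its conjectures are DPDAs that read an end marker. For an LL(k) grammar $G$ of size $n$, its time is*

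$$\big((n\,m(G))^k\,\ell\big)^{O(1)},$$

*with an absolute constant in the exponent. If $G$ is ε-free, the time is $(n^k\ell)^{O(1)}$.*

*Proof.* Apply Theorem 4.2 to $L(G)\#$, using Lemma 3.1. Membership queries translate directly. Present a conjecture $M$ as the set of $\#$-free words $w$ such that $M$ accepts $w\#$, and stop when this set is confirmed. A counterexample $w$ gives the counterexample $w\#$ to $M$. □

### 4.4 Example Runs

**Example 4.1.** Let $L=\{a^icb^i\mid i\ge0\}$, with shortest completions as heights. Suppose that the first counterexample is $acb$.

The start module $g_0=(\varepsilon,0)$ has drop 1. The letter $c$ reaches its floor at once. The letter $a$ has the node $a$ on level 2 and the node $ac$ on level 1. The only plan calls $g_0$ at both nodes.

R4 rejects the second call, because $b$ is in $D(ac,0)$ but not in $D(\varepsilon,0)$. R3 then adds $(a,1)$, $(a,0)$ and $(ac,0)$. The plan that calls $g_0$ at $a$ and $(ac,0)$ at $ac$ passes all checks. Written as a grammar, it is $S\to aSB\mid c$, $B\to b$. □

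**Example 4.2.** For $L_1$ of Example 3.1, consider the module $(01,1)$. Its exits $c$ and $d$ are separated by $b\#$, and they represent the two states of the machine.

Suppose that this module is called after $001$. The word $b\#$ does not separate $001c$ from $001d$, because another phrase must follow. R4 therefore joins the prefix $b$ of this test word to the suffix $d\#$ of the completion $dd\#$. The result $bd\#$ separates the two words, and the call is kept. □

## 5. Concluding Remarks

The application proposed in [Yo88] is to generate a parser for a user who can judge sentences but has no grammar. Corollary 4.3 does this for LL(k) languages, provided the user can also point out errors. By the standard replacement of equivalence queries with random tests [An87], a recognizer and a source of sample words suffice for a probably approximately correct deterministic parser.

The suggestion in [Yo88] that the minimality of completions matters is confirmed, with a refinement. The algorithm needs only that their lengths be additive over the stack, and this can be enforced with membership queries.

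The result has three limits. First, the output is a DPDA, which need not be a product machine or come with an LL(k) grammar. Second, the factor $m(G)$ can be exponential when many nullable nonterminals stand side by side, and we have not removed it. Third, the proof does not cover all strict deterministic grammars. For those, a state can change the cost of emptying the whole stack, and two exits can be distinguishable over one stack but not over another. Both the additivity of shortest completions and Lemma 3.3 then fail. No attempt has been made to lower the degree of the polynomial.
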